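\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{False-Name-Proof Bidding Clubs in First-Price Auctions with Participation Revelation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bidding club is a voluntary mechanism through which some agents in an auction coordinate their bids. Leyton-Brown, Shoham and Tennenholtz gave a club protocol for first-price auctions in which the number of registered bidders is announced. They observed that the auctioneer can break it by permitting false-name bids or by concealing the winner. We show that clubs can withstand both measures at once.

We assume i.i.d.\ private valuations with a continuous, strictly increasing distribution function on $[0,1]$, and a random number of groups of bidders with bounded i.i.d.\ sizes. Under our protocol it is a Bayes-Nash equilibrium to join, declare truthfully and use no false names. The allocation is efficient, coordinators profit in expectation and never lose money, and no member pays unless he wins or pays more than he declared. Every member strictly prefers this equilibrium to a world without clubs.

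The profit can be small, and we prove that under these constraints no fixed fraction of the original profit can be guaranteed. If members may be fined, we characterize the distributions of the number of groups for which the original bids can always be sustained. If coordinators need only profit in expectation, the original bids and profit can always be sustained, even by a coordinator who enforces payments but neither controls nor observes any bid.
\end{abstract}

\section{Introduction}

Colluding bidders in a first-price auction gain by lowering their bids, and this tempts each of them to outbid the group in secret. On the internet a second account is enough to do so. It is therefore natural to expect that an auctioneer who tolerates false names and does not publish the winner has little to fear from collusion in a single auction.

We study this question for the \emph{bidding clubs} of \citet{LST}, henceforth LST. Their main theorem gives a protocol under which invited agents choose to join their clubs and to reveal their valuations, while all other agents bid with correct beliefs about collusion. The theorem requires that each agent have only one name and that the winner be disclosed. We remove both requirements.

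\subsection{Related Work}

\subsubsection{Collusion in Second-Price Auctions}

\citet{GM} introduced a pre-auction run by a center that breaks even in expectation. \citet{MZ} obtained budget balance \emph{ex post}. \citet{MD} consider rings whose members can join under several identities. Our concern is different: each agent receives at most one invitation, and his false names appear in the main auction.

\subsubsection{Collusion in First-Price Auctions}

\citet{MM92} analyze cartels that can enforce their rules, mainly when all bidders are members. \citet{MaMa} treat a single, commonly known cartel facing outsiders, with participation decided \emph{ex ante} and payments that do not depend on the auction's outcome. They show that such a cartel cannot suppress all internal competition without controlling bids, and that false-name (``shill'') bids reduce its profit when it does control them. \citet{LMS} give environments in which a cartel without bid control gains nothing. \citet{OSW} study mediated collusion under complete information when disobedience can be penalized.

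The closest work to ours is LST and its revision by \citet{LTBS}. The revision takes valuations in $[0,1]$, corrects the formula for equilibrium bids, and proves the monotonicity of bids that the argument needs. Its protocol still requires the winner's identity and can still be disrupted by false names.

\subsubsection{Other Work}

False-name-proofness is due to \citet{YSM}. \citet{Zeng} studies how fictitious identities change perceived competition when the number of bidders is disclosed.

We borrow several devices from mechanism design. Rebates that an agent cannot influence appear in \citet{Bailey} and \citet{Cavallo}, and large fines on unlikely events in \citet{Mirrlees}. Our second impossibility proof adapts the argument of \citet{Holm} about teams that cannot identify a deviator. Our last protocol is a Groves mechanism based on reports of realized payoffs. This idea is due to \citet{Mezz}, and \citet{CZ} use a similar one for repeated cartels.

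\subsection{Distinguishing Features of our Result}

Our main theorem keeps the qualitative guarantees of LST. Participation is voluntary and is decided after valuations are known, the allocation is efficient, and coordinators profit in expectation without ever losing money. It adds the following:
\begin{enumerate}
\item Every agent may register any number of untraceable names.
\item Neither the winner nor any bid is disclosed.
\item Every type of every member is strictly better off than in a world without clubs. LST obtain this only by letting coordinators sometimes lose money.
\item Club sizes may be correlated, subject to a support condition.
\end{enumerate}
Like LST, we assume bounded club sizes and an announced number of registrations. Like the revision, we take valuations in $[0,1]$. The cost of the added robustness is a smaller profit.

\subsection{The Protocol at a Glance}

A false name cannot be traced, but it is counted, and a higher count raises everyone's bid. One extra name need not deter a member of a large club that has withdrawn all but one of its bidders. Our clubs therefore withdraw bidders only occasionally, and do not tell their members when.

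This creates a second difficulty. Outsiders now draw inferences from the count, and their reaction could cost the club more than it saves. We let a club withdraw bidders only when its highest valuation is close to $1$. As that event becomes rare, the outsiders' reaction vanishes, while the club's saving conditional on the event does not.

\subsection{Overview}

Sections \ref{model} and \ref{fpa} give the model and two facts about first-price auctions. Section \ref{main} proves the main theorem. Section \ref{much} asks how much of the original profit can be kept when club sizes are independent:
\begin{itemize}
\item Under the constraints of the main theorem, all of it if group sizes differ by at most one, but no fixed fraction in general.
\item If members may be fined, nearly all of it under a tail condition on the number of groups. This condition is necessary and sufficient for sustaining the original bids for all distributions of valuations and sizes.
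\item If coordinators may sometimes lose money, all of it.
\end{itemize}
Sections \ref{disc} and \ref{concl} contain discussion and conclusions.

\section{Auction Model}\label{model}

\subsection{The Economic Environment}\label{env}

One good is for sale. A finite random set of risk-neutral agents is partitioned into at least two \emph{groups}, each of size at most $\kappa$. A group of size one is a \emph{singleton}. A larger group is a \emph{club}, and its agents are invited by a coordinator. Valuations are private, independent of each other and of the partition, and have distribution function $F$. We assume that $F$ is continuous and strictly increasing on $[0,1]$, with $F(0)=0$ and $F(1)=1$.

An agent knows his valuation $v$ and the size $k$ of his group. Throughout, $k$ ranges over sizes that occur with positive probability. An agent's beliefs about the list of sizes of the other groups depend only on $k$ and are shared by his coordinator. We denote them by $\Pr_k$ and $\E_k$. Let $M\geq1$ be the number of agents outside his group, whom we call \emph{outsiders}. His \emph{rivals} are all $M+k-1$ other agents. The highest valuation of an outsider has distribution function
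\[
H_k(x)=\E_k\big[F(x)^M\big].
\]

\begin{assumption}\label{cover}
If singletons occur and a list of sizes has positive probability under $\Pr_1$, then so does every list obtained from it by changing some entries to $1$.
\end{assumption}

The environment is \emph{independent} if, whatever his own $k$, an agent faces $n\geq1$ other groups with probability $p_n$, and all group sizes are i.i.d.\ with a distribution $\gamma$. This is the model of LST. It satisfies assumption \ref{cover} for every $p$ and $\gamma$.

\subsection{The Auction Mechanism}\label{mech}

\begin{enumerate}
\item Each invited agent $i$ either declines, or accepts and declares a valuation $\mu_i\in[0,1]$. An agent who declines makes and receives no club payments.
\item Each coordinator registers some of the agents who accepted, and controls the bids placed under those names. Simultaneously, every agent may register any finite number of \emph{names of his own}, which he controls and nobody can link to him.
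\item The auctioneer announces the number $N$ of registered names, which we call the \emph{count}.
\item Each name may bid in $[0,1]$. The highest bid wins, with ties broken arbitrarily, and the agent by or for whom it was placed pays it. Only the party who submitted that bid is notified.
\item Coordinators settle payments with their members.
\end{enumerate}
Except in section \ref{free}, a coordinator tells its members nothing before step 5.

\subsection{The Bayesian Game}

All coordinators are committed to one commonly known, possibly randomized \emph{protocol}. An agent chooses his message and his number of names as a function of his type $(v,k)$, and his bids as a function of his type and $N$. ``Equilibrium'' means symmetric Bayes-Nash equilibrium.

An equilibrium is \emph{straightforward} if every invited agent accepts, declares his valuation and registers no name of his own, and every singleton registers exactly one name. We use two properties of protocols.
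\begin{itemize}
\item \emph{No loss:} the coordinator's net receipts are nonnegative in every outcome.
\item \emph{Limited liability:} a member owes the club nothing unless a bid placed for him by the coordinator wins. In that case the bid and his net payment to the coordinator total at most his declaration.
\end{itemize}

When all agents in a club accept, $w$ denotes the highest declaration and $h$ a member who made it. For each member $i$, we write $y_i$ for the highest declaration among the other members.

\section{First-Price Auctions}\label{fpa}

\subsection{Equilibrium bids}

Let $Q:[0,1]\to[0,1]$ be continuous and strictly increasing, with $Q(0)=0$. Put $B_Q(0)=0$ and, for $v>0$,
\begin{equation}\label{BQ}
B_Q(v)=\frac{1}{Q(v)}\int_0^v x\,dQ(x)=v-\frac{1}{Q(v)}\int_0^vQ(x)\,dx .
\end{equation}
This is the symmetric equilibrium bid when the highest rival valuation has distribution function proportional to $Q$ \citep{RS,HKL}. The next lemma is standard.

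\begin{lemma}\label{basic}
(i) $B_Q$ is continuous and strictly increasing, and $B_Q(v)<v$ for $v>0$.
(ii) $(v-B_Q(x))Q(x)\leq\int_0^vQ$ for all $v,x\in[0,1]$, with equality exactly when $x=v$.
(iii) If $\tilde Q$ is another such function and $\tilde Q/Q$ is nondecreasing on $(0,1]$, then $B_{\tilde Q}\geq B_Q$. The inequality is strict on $(0,1]$ if the ratio is strictly increasing.
\end{lemma}

\begin{proof}
Part (i) follows from the first expression in (\ref{BQ}), which is a conditional mean. For (ii),
\[
(v-B_Q(x))Q(x)=(v-x)Q(x)+\int_0^xQ=\int_0^vQ-\int_x^v\big(Q(t)-Q(x)\big)dt .
\]
For (iii), use $\tilde Q(x)/\tilde Q(v)\leq Q(x)/Q(v)$ for $0<x<v$ in (\ref{BQ}).
\end{proof}

For $m\geq2$ let $b_m=B_{F^{m-1}}$ and $u_m(v)=\int_0^vF^{m-1}$. These are the bid and the expected utility in the classical auction with $m$ bidders. By lemma \ref{basic}, $b_{m+1}>b_m$ on $(0,1]$, and $1-b_m(1)=u_m(1)$. In a world without clubs everyone registers once and bids $b_N(v)$, so type $(v,k)$ obtains
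\[
U_k(v)=\E_k\big[u_{M+k}(v)\big]=\int_0^vF^{k-1}H_k .
\]

\subsection{The cost of an extra name}

Let $W_m$ be the distribution function of $b_m(X)$, where $X$ is drawn from $F$. It is continuous, and $W_{m+1}\leq W_m$. Define
\[
\ell_m(v)=\max_{b\in[0,1]}\,(v-b)\,W_m(b)^{m-2}\,W_{m+1}(b).
\]
This is the most a bidder can earn against $m-1$ classical rivals when one of them overestimates the number of bidders by one.

\begin{lemma}\label{extra}
$\ell_m$ is nonnegative and $1$-Lipschitz, $\ell_m(0)=0$, and $\ell_m(v)<u_m(v)$ for $v>0$.
\end{lemma}

\begin{proof}
Only the last claim needs an argument. By lemma \ref{basic}(ii), the function $(v-b)W_m(b)^{m-1}$ has maximum $u_m(v)>0$, attained only at $b=b_m(v)$. Since $W_{m+1}\leq W_m$, we could have $\ell_m(v)\geq u_m(v)$ only if $W_{m+1}(b_m(v))=W_m(b_m(v))=F(v)$. This is false because $b_m(v)<b_{m+1}(v)$.
\end{proof}

\section{False-Name-Proof Bidding Clubs}\label{main}

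In this section we define the registration rule and the bids, prove a lemma that fixes their parameters, and then give the protocol and the main theorem.

\subsection{Registration and Bids}\label{reg}

Let
\[
a_k(m)=\E_k\big[1-b_{M+m}(1)\big]=\int_0^1F^{m-1}H_k .
\]
This is strictly decreasing in $m$, and $a_k(k)=U_k(1)$. There are finitely many sizes, so we can fix $\epsilon\in(0,1)$ and then $c>0$ such that, for every club size $k$,
\begin{equation}\label{eps}
(1-\epsilon)a_k(k+1)+\epsilon\,a_k(2)<a_k(k),
\qquad
\kappa c<\epsilon\big(a_k(1)-a_k(k)\big).
\end{equation}
A threshold $\tau\in[\frac12,1)$ will be chosen below. The registration rule is as follows. If $w>\tau$, then with probability $\epsilon$ the club \emph{hides}: it registers only $h$. In all other cases it registers all $k$ members.

To define the bids, suppose that all clubs follow this rule with truthful declarations and that singletons register once. If singletons occur, put
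\[
A_N(x)=\Pr\nolimits_1[\text{the count is $N$ and every rival's valuation is at most $x$}].
\]
No club hides when all its valuations are at most $\tau$, so
\begin{equation}\label{low}
A_N(x)=\Pr\nolimits_1[M=N-1]\,F(x)^{N-1}\qquad(x\leq\tau).
\end{equation}

Suppose $\Pr_1[M=N-1]>0$. Then $A_N$ is continuous, because $F$ is. It is strictly increasing, because for any valuations there is positive probability that no club hides. In this case we set $\beta_N=B_{A_N}$. If $\Pr_1[M=N-1]=0$, then $A_N\equiv0$ by assumption \ref{cover}. In that case, and when singletons do not occur, we set $\beta_N=b_N$.\footnote{All bid functions are taken to be zero when $N=1$. This count arises only when an agent abstains, and it affects no incentive.}

Each $\beta_N$ is continuous and strictly increasing. By (\ref{low}),
\begin{equation}\label{agree}
\beta_N=b_N\ \text{ on }[0,\tau],\qquad \beta_N(x)>b_N(\tau)\ \text{ for }x>\tau .
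\end{equation}

For $w>\tau$, let $S_k(w)$ be the expected declared surplus of a club that bids $\beta_N(w)$:
\[
S_k(w)=\E_k\big[(w-\beta_N(w))\,\mathbf 1\{\text{every outsider's valuation is below }w\}\big].
\]
The expectation includes the club's decision to hide. Finally, put
\[
\phi_k(w)=S_k(w)-\frac{U_k(w)}{F(w)^{k-1}} .
\]
This will be the expected fee paid by $h$.

\subsection{A Technical Lemma}

Let $v_0=b_2(\frac12)>0$, and define
\[
\delta=\max_k\big(1-F(\tau)^{k-1}H_k(\tau)\big),\qquad
R_k=\E_k\big[(1-\epsilon)\,b_{M+k+1}(\tau)+\epsilon\,b_{M+2}(\tau)\big].
\]
Thus $\delta$ bounds the probability that an agent has a rival with valuation above $\tau$.

\begin{lemma}\label{tech}
The following hold for all $\tau$ sufficiently close to $1$.
\begin{enumerate}
\item[(a)] $\E_k[\ell_{M+k}(v)]+\delta\,(v-v_0)^+\leq U_k(v)$ for all $k$ and $v$.
\item[(b)] $1-R_k+\delta\leq U_k(1)$ for all $k\geq2$.
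\item[(c)] $S_k(w)\geq U_k(1)$ and $\phi_k(w)>\kappa c$ for all $k\geq2$ and $w>\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
All limits are as $\tau\to1$, and it suffices to treat one $k$ at a time. By bounded convergence, $\delta\to0$.

(a) The function $U_k-\E_k[\ell_{M+k}]$ does not depend on $\tau$. By lemma \ref{extra} it is continuous, nonnegative, and positive on $[v_0,1]$. Its minimum on that interval eventually exceeds $\delta$.

(b) By bounded convergence, $1-R_k\to(1-\epsilon)a_k(k+1)+\epsilon a_k(2)$. This limit is less than $U_k(1)$ by (\ref{eps}).

(c) We first show that, for each fixed $N$,
\begin{equation}\label{conv}
\sup_{w>\tau}|\beta_N(w)-b_N(1)|\to0 .
\end{equation}
This is clear when $\beta_N=b_N$. Otherwise, splitting the first integral in (\ref{BQ}) at $\tau$ gives, for $w>\tau$,
\[
b_N(\tau)\leq\beta_N(w)\leq\beta_N(1)\leq b_N(\tau)+\frac{A_N(1)-A_N(\tau)}{A_N(1)}
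\leq b_N(\tau)+\frac{\delta}{A_N(1/2)} .
\]
By (\ref{low}), $A_N(1/2)$ is positive and does not depend on $\tau$. This proves (\ref{conv}).

With probability at least $1-\delta$ no outsider's valuation exceeds $\tau$. A club with $w>\tau$ then wins, and the count is $M+1$ if it hides and $M+k$ if it does not. By (\ref{conv}) and bounded convergence over $M$, uniformly in $w>\tau$,
\[
S_k(w)\to(1-\epsilon)a_k(k)+\epsilon\,a_k(1).
\]
This limit exceeds $U_k(1)+\kappa c$ by (\ref{eps}). Also $U_k(w)/F(w)^{k-1}\to U_k(1)$ uniformly in $w>\tau$. Both inequalities follow.
\end{proof}

\subsection{The Bidding Club Protocol}

Fix $\tau$ as in lemma \ref{tech}. A coordinator who has invited $k$ agents acts as follows.
\begin{enumerate}
\item If someone declines, it registers each agent $i$ who accepted and bids $b_{N+1}(\mu_i)$ for him. There are no club payments.
\item If all accept, it follows the registration rule of section \ref{reg} and bids $\beta_N(\mu_i)$ for each registered member $i$.
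\item If all accept, $w>\tau$, and one of the coordinator's bids wins, let
\[
s=\frac{w-\beta_N(w)}{S_k(w)} .
\]
The winner pays the coordinator the \emph{fee} $\phi_k(w)\,s$. Each member $i$ with $y_i>\tau$ receives the \emph{rebate} $c\,s$. In all other cases we put $s=0$, and there are no club payments.
\end{enumerate}
The coordinator uses no false names. All it needs to observe is the count and whether one of its own bids has won.

\begin{theorem}\label{thm-main}
Consider any environment of section \ref{env}, and the auction of section \ref{mech}, which permits false names and conceals the winner. The protocol above has a straightforward equilibrium in which singletons bid $\beta_N(v)$. Moreover:
\begin{enumerate}
\item The good goes to an agent with the highest valuation.
\item The protocol satisfies no loss and limited liability, and every coordinator has positive expected profit.
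\item A singleton obtains $U_1(v)$. A member of a club of size $k$ obtains $U_k(v)+\rho_k$, where $\rho_k=c\,(1-F(\tau)^{k-1})>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The agent with the highest valuation in each group is registered, and all bids use the same strictly increasing function. This gives claim 1.

When payments are made, the winner has declared $w$ and $s>0$. The coordinator nets at least $(\phi_k(w)-kc)s$, which is positive by lemma \ref{tech}(c), and this happens with positive probability. The winner pays at most $\beta_N(w)+S_k(w)s=w$, and no other member pays anything. When no club payments are made, a winner pays a bid that is at most his declaration. This gives claim 2.

Now fix an agent $i$ of type $(v,k)$ and let all others follow the stated strategies. It suffices to consider pure deviations. Staying out altogether yields $0$.

\emph{A singleton with one name.} Bids above $\beta_N(1)$ are useless, so suppose he bids $\beta_N(x_N)$ on hearing $N$. By lemma \ref{basic}(ii) he obtains
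\[
\sum_N(v-\beta_N(x_N))A_N(x_N)\leq\sum_N\int_0^vA_N=\int_0^vH_1=U_1(v),
\]
with equality when every $x_N=v$.

\emph{A member with no name of his own.} Given any declarations with $w>\tau$, the definition of $S_k$ gives $\E_k[s]=1$. His expected rebate is therefore $c\Pr[y_i>\tau]=\rho_k$, whatever he declares.

Suppose he declares $\mu$. With probability $F(\mu)^{k-1}$ he is $h$, and he then wins with probability $H_k(\mu)$. For $\mu>0$, his expected declared surplus net of the fee, given that he is $h$, equals $U_k(\mu)/F(\mu)^{k-1}$. When $\mu>\tau$ this is the definition of $\phi_k$. When $\mu\leq\tau$ he wins only if no club hides, so the quantity is
\[
\E_k\big[(\mu-b_{M+k}(\mu))F(\mu)^M\big]=\frac{U_k(\mu)}{F(\mu)^{k-1}} .
\]
For every $\mu$ his expected utility is thus
\[
(v-\mu)F(\mu)^{k-1}H_k(\mu)+U_k(\mu)+\rho_k\leq U_k(v)+\rho_k,
\]
by lemma \ref{basic}(ii) with $Q=F^{k-1}H_k$. Equality holds at $\mu=v$. Together with the previous case, this gives claim 3.

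It remains to treat agents who decline or use extra names. We show that their expected rebate is at most $\rho_k$, and that the rest of their expected utility is at most $U_k(v)$. Fees are nonnegative and can be ignored. Let $\mathcal E$ be the event that no rival's valuation exceeds $\tau$. For a club with $w>\tau$, define
\[
P=\begin{cases}b_{M+2}(\tau)&\text{if the club hides,}\\ b_{M+k+1}(\tau)&\text{otherwise.}\end{cases}
\]
Then $0\leq P\leq1$ and $\E_k[P]=R_k$.

\emph{Rebates with extra names.} Suppose $i$ accepts and registers at least one name of his own. Fix declarations with $w>\tau$. If no outsider's valuation exceeds $\tau$, the count is at least $M+2$ when the club hides and at least $M+k+1$ when it does not. By (\ref{agree}), $\beta_N(w)\geq P$ on this event. Hence $\E_k[\beta_N(w)]\geq R_k-\delta$, and lemma \ref{tech}(b,c) gives
\[
\E_k[s]\leq\frac{1-R_k+\delta}{S_k(w)}\leq1 .
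\]
So his expected rebate is at most $\rho_k$. Singletons and agents who decline receive none.

\emph{Extra names and a high declaration.} Suppose $i$ accepts, declares $\mu>\tau$ and registers at least one name of his own. On $\mathcal E$, the coordinator's bid for him beats every rival and is at least $P$. He therefore obtains the good, under one name or another, and pays at least $P$. Off $\mathcal E$ he gains at most $v$. Apart from the rebate, his expected utility is at most
\[
v-\E_k[P\,\mathbf 1_{\mathcal E}]\leq v-R_k+\delta\leq U_k(1)-(1-v)\leq U_k(v).
\]
Here we used lemma \ref{tech}(b) and the fact that $U_k$ is $1$-Lipschitz.

\emph{All remaining deviations.} There are three:
\begin{itemize}
\item $i$ is a singleton and registers at least two names;
\item $i$ accepts, declares $\mu\leq\tau$ and registers at least one name of his own;
\item $i$ declines and registers at least one name.
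\end{itemize}
Condition on $M$ and put $m=M+k$. On $\mathcal E$ no club hides, so every rival is registered and the count is determined by $M$. So is the highest bid $b$ placed by or for $i$, if there is one.

In the first two cases $N\geq m+1$ on $\mathcal E$, and by (\ref{agree}) all rivals bid according to $b_N$. In the third case $N\geq m$ on $\mathcal E$, outsiders bid according to $b_N$, and the $k-1\geq1$ other members bid according to $b_{N+1}$. In every case, the probability that $\mathcal E$ occurs and $b$ wins is at most $W_m(b)^{m-2}W_{m+1}(b)$. The event $\mathcal E$ therefore contributes at most $\ell_m(v)$.

Off $\mathcal E$ some rival's valuation exceeds $\tau$. The highest rival is then registered, and his bid is at least $b_2(\tau)\geq v_0$. So $i$ gains at most $(v-v_0)^+$. Apart from any rebate, his expected utility is at most
\[
\E_k[\ell_{M+k}(v)]+\delta\,(v-v_0)^+\leq U_k(v),
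\]
by lemma \ref{tech}(a).
\end{proof}

Neither the protocol nor the equilibrium strategies use false names, so the theorem also holds when false names are impossible.

\section{How Much Can Bidding Clubs Keep?}\label{much}

Theorem \ref{thm-main} suppresses bids only rarely, whereas the LST protocol always does. We now examine when this sacrifice is necessary. Throughout this section the environment is independent.

\subsection{Full Suppression}

Let $G=\sum_k\gamma_kF^k$ be the distribution function of a group's highest valuation, and let $\bar\beta_N=B_{G^{N-1}}$. For every $k$ we have $H_k=H:=\sum_np_nG^n$.

An equilibrium has \emph{full suppression} if each group registers only its agent with the highest valuation, whose bid is $\bar\beta_N$ of that valuation. This is the outcome of the LST protocol, with the bid formula of \citet{LTBS}. In that protocol a winning member also pays the coordinator
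\begin{equation}\label{lstfee}
B_{G^{N-1}F^{k-1}}(w)-\bar\beta_N(w)\geq0 ,
\end{equation}
and each agent obtains $U_k(v)$.

When the other members are truthful, $y_i$ has distribution function $F^{k-1}$, so
\begin{equation}\label{vick}
\E\big[(U_1(v)-U_1(y_i))^+\big]=\int_0^vH(x)\Pr[y_i<x]\,dx=U_k(v).
\end{equation}
Under full suppression a club's expected surplus given $w$ is $U_1(w)$. By (\ref{vick}), its members together obtain $\E[U_1(w)-U_1(y_h)]$ under the LST protocol. The coordinator's expected profit is therefore
\[
\Pi_k^*=\E\big[U_1(y_h)\big],
\]
where $y_h$ is the second highest of $k$ valuations.

\begin{lemma}\label{count}
Let $n\geq1$, $d\geq0$ and $N\geq2$, and let $Y$ have distribution function $G^nF^d$. Suppose $G^{N-1-n}/F^d$ is nondecreasing on $(0,1]$, as it is whenever $N\geq n+d+1$. Then for all $v,b\in[0,1]$,
\[
(v-b)\Pr[\bar\beta_N(Y)\leq b]\leq\int_0^vG^nF^d .
\]
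\end{lemma}

\begin{proof}
The sufficient condition holds because $G$ and $G/F$ are nondecreasing. Put $Q=G^nF^d$. Lemma \ref{basic}(iii) gives $\bar\beta_N\geq B_Q$. It suffices to consider bids $b=\bar\beta_N(x)$. For these the left side is at most $(v-B_Q(x))Q(x)\leq\int_0^vQ$.
\end{proof}

We will use the following \emph{baseline rules}. If all accept, the coordinator registers only $h$ and bids $\bar\beta_N(w)$. If someone declines, it registers each agent $i$ who accepted, bids $\bar\beta_N(\mu_i)$ for him, and makes and collects no payments.

\begin{corollary}\label{base}
Under the baseline rules, suppose all other agents behave straightforwardly, with singletons bidding $\bar\beta_N(v)$.
\begin{enumerate}
\item[(i)] It is optimal for a singleton to register once and bid $\bar\beta_N(v)$.
\item[(ii)] An agent who declines obtains at most $U_k(v)$.
\item[(iii)] If $G/F^{k-1}$ is nondecreasing, a member who accepts and registers names of his own obtains at most $U_k(v)$ before club payments.
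\end{enumerate}
\end{corollary}

\begin{proof}
Condition on $n$ and apply lemma \ref{count}. In (i), $d=0$ and $N\geq n+1$, and the stated strategy attains the bound. In (ii), $d=k-1$ and $N\geq n+k$ if the agent registers at all. In (iii), $d=k-1$ and $N\geq n+2$. Up to ties, the member obtains the good exactly when the highest bid placed by or for him exceeds $\bar\beta_N$ of every rival's valuation, and he then pays that bid.
\end{proof}

\begin{proposition}\label{near}
If the group sizes that occur differ by at most one, then the baseline rules with the fee (\ref{lstfee}) have a straightforward equilibrium with full suppression. This protocol satisfies no loss and limited liability, and earns $\Pi_k^*$.
\end{proposition}

\begin{proof}
Every size is at least $k-1$, so $G/F^{k-1}$ is nondecreasing and all of corollary \ref{base} applies. A member with no name of his own pays $B_{G^nF^{k-1}}(\mu)$ in total when he wins. By lemma \ref{basic}(ii), truth is optimal for him and yields $U_k(v)$. For every count the fee is nonnegative and the total payment is at most the declaration.
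\end{proof}

Our two negative results use the fact that a large club has little to offer each member.

\begin{lemma}\label{large}
Let $F$ be uniform, and consider a straightforward equilibrium of a no-loss protocol. In a club of size $k$, let $V_i(v)$ be member $i$'s expected utility and $\Pi$ the coordinator's expected profit. Then $\Pi\leq1$ and $\sum_iV_i(1)\leq2\sqrt k$.
\end{lemma}

\begin{proof}
An agent can stay out, so $V_i\geq0$. He can imitate type $1$, so $V_i(v)\geq V_i(1)-(1-v)$. The club's total gain $\Pi+\sum_i\int_0^1V_i$ is at most $1$, which gives $\Pi\leq1$. Since $\Pi\geq0$, integrating only over $[1-\lambda,1]$ gives $\sum_i\lambda(V_i(1)-\lambda)\leq1$. Take $\lambda=k^{-1/2}$.
\end{proof}

\subsection{Members with Limited Liability}

\begin{theorem}\label{thm-frac}
For every $\eta>0$ there is an independent environment, with a single club size $k$, in which every protocol satisfying no loss and limited liability earns less than $\eta\,\Pi_k^*$ in every straightforward equilibrium.
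\end{theorem}

\begin{proof}
Let $F$ be uniform and $0<\alpha<\min(\frac12,\frac{\eta}{36})$. Put $p_1=\gamma_k=\alpha$ and $p_2=\gamma_1=1-\alpha$. Then $H(x)\geq G(x)^2\geq x^2/4$, so $\liminf_{k\to\infty}\Pi_k^*\geq\frac1{12}$.

A club faces exactly two singletons with probability $(1-\alpha)^3\geq1-3\alpha$. Conditional on this event, let $N$ be the count and $1-Z$ the highest bid (taken to be $0$ if there is none). The club's total gain, and hence the coordinator's profit, is at most $\E Z+3\alpha$. It suffices to show that $\E Z\to0$ as $k\to\infty$, uniformly over protocols and equilibria.

A member with valuation $1$ can deviate as follows. He declares a fresh uniform draw and registers one name of his own. On hearing the count, he draws $\tilde Z$ from the distribution of $Z$ given that count, and bids $\min(1-\tilde Z+\xi,1)$ for a small $\xi>0$. If that distribution is undefined he bids $0$. By limited liability his utility is never negative.

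With probability $\alpha(1-\alpha)$ the club faces exactly one singleton. The count and all bids other than his own are then distributed as with two singletons, with one singleton's bid deleted. Letting $\xi\to0$, his expected utility in this event is at least
\[
\E\big[\tilde Z\,\mathbf 1\{\tilde Z\leq Z\}\big]\geq\tfrac12\E[\min(Z,\tilde Z)]\geq\tfrac12\E[Z\tilde Z]\geq\tfrac12(\E Z)^2,
\]
since $Z$ and $\tilde Z$ lie in $[0,1]$ and are i.i.d.\ given $N$. Every member has this deviation. By lemma \ref{large}, $\frac12k\alpha(1-\alpha)(\E Z)^2\leq2\sqrt k$, so $\E Z\to0$.
\end{proof}

\subsection{Members Who Can Be Fined}

LST require no loss, but they do not require limited liability. Without it, the answer depends only on the distribution of the number of groups.

\begin{theorem}\label{thm-tail}
Fix $p$. The following are equivalent.
\begin{enumerate}
\item For every $F$ and $\gamma$, some no-loss protocol has a straightforward equilibrium with full suppression.
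\item For every $j\geq1$, $\ \inf\{p_{n+j}/p_n: p_n>0\}=0$.
\end{enumerate}
If they hold, then for every $\theta\in(0,1)$ the protocol can be chosen so that members obtain at least $U_k(v)$ and coordinators at least $\theta\,\Pi_k^*$. If (2) fails, then (1) fails even when payments may depend on an anonymous list of all bids.
\end{theorem}

Condition (2) holds when $p$ has finite support or a Poisson tail. It fails when $p$ is geometric.

\begin{proof}
\emph{(2) implies (1).} Use the baseline rules. If all accept, $h$ pays the coordinator $U_1(y_h)$ whether or not he wins. A member with no name of his own who becomes $h$ gains at most $U_1(v)$ from the auction, with equality if he is truthful. Truth is therefore optimal for such a member, and by (\ref{vick}) it yields $U_k(v)$. Corollary \ref{base} covers singletons and agents who decline. It also covers extra names when $k=2$.

For $k\geq3$ we add a rebate and a fine, both applied only if all accept. Member $i$ receives $(1-\theta)U_1(z_i)/k$, where $z_i$ is the second highest declaration among the other members. Let $\rho\in(0,1)$ be the expectation of this rebate. For each $j\geq1$ choose $n_j$ with $p_{n_j}>0$ and $p_{n_j+j}/p_{n_j}\leq\rho\,2^{-j-1}$. Every member pays the fine
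\[
\psi(N)=\sum_{j\geq1}\frac{2}{p_{n_j}}\,\mathbf 1\{N=n_j+j+1\},
\]
which is a finite sum for each $N$. Since $z_i\leq y_h$, the coordinator always nets at least $\theta\,U_1(y_h)$.

A member's declaration affects neither his rebate nor his fine. With no name of his own, the count is $n+1$ and his expected fine is $\sum_j2p_{n_j+j}/p_{n_j}\leq\rho$. So truth remains optimal and yields at least $U_k(v)$. With $j\geq1$ names of his own, his expected fine is at least $2$, so his expected utility is at most $1+\rho-2<0$.

\emph{(1) implies (2).} Suppose (2) fails. Then there are $j\geq1$ and $C$ such that $p_n\leq Cp_{n+j}$ for all $n$. Let $F$ be uniform and $\gamma_1=\gamma_k=\frac12$, so that $G(x)=(x+x^k)/2$. Suppose a protocol as in (1) exists.

A member with valuation $1$ can deviate as follows. He declares a fresh uniform draw and registers $j$ names of his own. He draws $x_1,\dots,x_j$ independently from $G$ and bids $\bar\beta_N(x_1),\dots,\bar\beta_N(x_j)$.

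Let $D$ be the resulting distribution of the coordinator's information, including the anonymous list of bids. It is the equilibrium distribution with $j$ additional groups. Thus $D$ is the same whichever member deviates, and it has density at most $C$ with respect to the equilibrium distribution. Let $t_i$ be member $i$'s net payment to the coordinator. Since $\sum_it_i\geq0$, lemma \ref{large} gives
\[
\sum_i\E_D[t_i]\leq C\,\Pi\leq C .
\]

Before club payments the deviator's utility is never negative. Fix $m$ with $p_m>0$, and suppose there are $m$ other groups. With probability $\frac12$, $x_1$ is drawn from the component $x^k$ of $G$. The club's highest declaration and the $m$ other groups' highest valuations all have distribution functions at least $x^k$. Hence one of his own names wins with probability at least $\frac{1}{2(m+2)}$. He then gains at least
\[
1-\bar\beta_{m+j+1}(1)=\int_0^1G^{m+j}\geq\frac{2^{-(m+j)}}{m+j+1}.
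\]
So his expected utility before club payments is at least a constant $g>0$ that does not depend on $k$. Equilibrium requires $V_i(1)\geq g-\E_D[t_i]$ for every $i$. Summing over members and using lemma \ref{large} gives $2\sqrt k\geq kg-C$, which is false for large $k$.
\end{proof}

\subsection{Coordinators Who Can Bear Risk}\label{free}

Finally, suppose that a coordinator need only avoid losses in expectation, as in \citet{GM}. It can then stay out of the auction altogether. In the following protocol it only exchanges messages and money with its members, who register and bid as they please.
\begin{enumerate}
\item If someone declines, the coordinator says so, and there are no payments.
\item Otherwise it tells the members who $h$ is, and each member $i$ pays it $U_1(y_i)$.
\item After the auction, $h$ sends it an unverifiable number $\sigma\in[0,1]$. It pays $\sigma$ to each member other than $h$.
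\end{enumerate}

\begin{theorem}\label{thm-free}
In every independent environment this protocol has an equilibrium with full suppression in which all invited agents accept and declare truthfully, although any agent may bid under any number of names. Agents obtain $U_k(v)$, and coordinators earn $\Pi_k^*$ in expectation.
\end{theorem}

\begin{proof}
The strategies are as follows. Invited agents accept and declare truthfully. Singletons and $h$ register once and bid $\bar\beta_N(v)$, and the other members stay out. Member $h$ reports his valuation minus the price if he wins, and $0$ otherwise. If someone declines, those who accepted act as singletons.

These strategies produce the same bids as the baseline rules, so corollary \ref{base}(i,ii) covers singletons and agents who decline.

Consider a member $i$ who accepts and then behaves arbitrarily. His own report $\sigma$, if he sends one, does not affect his payments. Condition on the other declarations and on $n$, and put $x=\max(v,y_i)$. Let $b$ be the highest bid submitted by any member. It is independent of the outsiders' valuations, and $N\geq n+1$. Apart from the payment $U_1(y_i)$, member $i$ receives:
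\begin{itemize}
\item $v-b$ if he wins;
\item $y_i-b$, through $\sigma$, if another member wins;
\item $0$ if an outsider wins or no member bids.
\end{itemize}
By lemma \ref{count} with $d=0$, the expectation of this amount is at most $\int_0^xG^n$. The stated strategy attains this bound. Averaging over $n$ and $y_i$, the best attainable utility is
\[
\E\big[U_1(\max(v,y_i))-U_1(y_i)\big]=U_k(v),
\]
by (\ref{vick}).

The coordinator collects $(k-1)U_1(w)+U_1(y_h)$. Given the declarations, it expects to pay out $(k-1)U_1(w)$. Its expected profit is therefore $\Pi_k^*$.
\end{proof}

This does not conflict with \citet{MaMa}, because the payments here depend on a report about the auction's outcome.

\section{Discussion}\label{disc}

\subsection{Trust and Enforcement}

All our protocols assume that coordinators are honest and can collect the agreed payments. Theorem \ref{thm-main} also needs them to keep the result of the pre-auction and the decision to hide secret. The fines in theorem \ref{thm-tail} can be very large, although for $p$ with finite support they can be placed on counts that never occur in equilibrium. In theorem \ref{thm-free} every payment is at most $1$, but $h$ is indifferent about his final report.

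Throughout we consider deviations by single agents. As in LST, the solution concept is Bayes-Nash equilibrium, and we do not claim that the bids made after a refusal are best responses.

\subsection{Disrupting Bidding Clubs}

Permitting false names and concealing the winner do not eliminate bidding clubs. By theorem \ref{thm-frac}, however, these measures can remove almost all the profit of a large club when its members have limited liability and its coordinator cannot bear losses.

All our positive results use the announced count, which raises the price faced by an agent who declines or adds a name. They say nothing about an auctioneer who withholds the count as well.

\section{Conclusion}\label{concl}

With i.i.d.\ private valuations on $[0,1]$, bounded club sizes and participation revelation, bidding clubs need neither verified identities nor a public winner. They can be voluntary, efficient, strictly beneficial to their members and safe for their coordinators. With independent sizes, how much they can keep depends on who is able to bear losses. We leave open the largest profit attainable in a given environment under no loss and limited liability, and the case in which the count is not announced.

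\end{document}
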